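\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[page]{appendix}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\bf A short proof of the sharp bounds on interactions\\ in post-test designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a moderator is measured only after treatment, an experiment does not
identify how the treatment effect varies with the moderator's original value.
Blackwell, Brown, Hill, Imai, and Yamamoto bound this interaction by solving a
linear program in four regimes and then optimizing over the unknown prevalence
of the moderator. This paper gives a proof that needs neither step. The
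prevalence cancels from a one-line inequality, and a population with three
response types attains the bound. The argument shows that the identified set
is a symmetric interval with a simple closed form. We also obtain their
bounds under monotonicity and stability from a two-by-two table, and we correct
two lower bounds that are misprinted in the arXiv version of their paper.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Experimenters often ask whether a treatment works differently for two kinds of
respondents. The question that sorts respondents into these groups can prime
them if it comes before the treatment \citep{klar}. If it comes afterward, the
treatment may change the answer, and comparisons based on that answer need not
be causal \citep{rosenbaum, montgomery}.

\citet{bbhiy}, hereafter BBHIY, study what can be learned despite these
problems. Their central identification result, Proposition~3, bounds the
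treatment--moderator interaction in the \emph{post-test design} using
randomization alone.\footnote{Proposition numbers and formulas refer to the
arXiv version dated August 6, 2024. We have not compared them with the journal
version.} Their proof, the only earlier one that we know of, follows the linear
programming approach of \citet{balke}. It fixes the prevalence of the true
moderator, introduces slack variables, and tabulates an optimal basic solution
in each of four regimes. It then maximizes the resulting piecewise function of
the prevalence by monotonicity and convexity arguments.

In this paper, we prove the result without solving any optimization problem.
After a choice of labels, we substitute one consequence of the law of total
probability into another, and the prevalence drops out. This gives the bound.
One explicit family of populations then attains every value that the bound
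allows, while reproducing the entire distribution of the observed data. The
proof recovers BBHIY's upper bound exactly. It also shows that their printed
lower bound is valid but generally not sharp, and it supplies the sharp one.
For completeness, we give short proofs of their other two post-test results,
Propositions~4 and~5.

Several ingredients are classical. The two inequalities from which we start
belong to the method of bounds of \citet{duncan}. That method underlies later
work on comparisons between groups whose membership is not observed jointly with
the outcome \citep{cross, kallus, elzayn}. Our extremal population is a coupling
of \citet{frechet}. Such couplings are used to study effect heterogeneity by
\citet{heckman} and, for subgroups defined by control outcomes, by \citet{kaji}.
Our treatment of monotonicity is the binary case of the trimming argument of
\citet{horowitz} and \citet{lee}. These methods work with groups of a given
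size. They could replace BBHIY's linear program, but the optimization over the
size would remain. The contribution here is the inequality that removes both.

We start with an example that displays the extremal population, and then fix
notation. We next state the bounds and illustrate them numerically. The appendix
contains complete proofs, which rely on no outside results.

\section{Motivating Example}
\label{sec:example}

Imagine an experiment in which 80\% of respondents support a candidate after
hearing a new message, and 60\% do so after hearing a standard one. We would like
to compare the effect of the message between respondents who did and did not feel
economically insecure at the outset. However, the survey asks about insecurity
only at the end.

These rates could come from a population of three types. Forty percent support
the candidate only under the new message, forty percent do so under either
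message, and twenty percent do so only under the standard one. Suppose that the
first two types were the insecure respondents. The average effect is then $0.5$
among the insecure and $-1$ among the others, an interaction of $1.5$. Had the
third type been the insecure ones, the interaction would be $-1.5$. We will see
that no population consistent with the two rates is more extreme than these.

\section{The Post-test Design and the Quantity of Interest}
\label{sec:setup}

We use BBHIY's framework, omitting the unit index and the design indicator. All
variables are binary. Let $T$ be the treatment, with $0<\P(T=1)<1$. Under
treatment $t$, a respondent has outcome $Y^*(t)$ and reports moderator value
$M(t)$. We observe $T$, $Y=Y^*(T)$, and $M=M(T)$. The true moderator $M^*$, which
would have been reported before treatment, is never observed.\footnote{BBHIY also
define the primed outcomes that would arise in a pre-test design. These enter
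neither the post-test data nor the interaction. In all of our constructions they
can be set equal to $Y^*(t)$.}

\begin{assumption}[Randomization]\label{a:rand}
$\{Y^*(t),M(t),M^*\}\indep T$ for $t=0,1$.
\end{assumption}

The conditional average effects and the interaction are
\[
\tau(m)=\E[Y^*(1)-Y^*(0)\mid M^*=m],\qquad \delta=\tau(1)-\tau(0).
\]
For these to be defined, the prevalence $q=\P(M^*=1)$ must lie in $(0,1)$. Write
$P_t=\P(Y=1\mid T=t)$ and $\pi_{tm}=\P(Y^*(t)=1\mid M^*=m)$. By
Assumption~\ref{a:rand} and the law of total probability,
\begin{equation}\label{eq:basic}
P_t=q\,\pi_{t1}+(1-q)\,\pi_{t0},\qquad
\delta=\pi_{11}-\pi_{01}-\pi_{10}+\pi_{00}.
\end{equation}
The \emph{identified set} consists of the values of $\delta$ over all populations
that satisfy the maintained assumptions and generate the observed distribution of
$(Y,M,T)$. Its endpoints are the sharp bounds.

\section{Nonparametric Analysis of the Post-test Design}
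\label{sec:analysis}

\subsection{Bounds under Randomization Alone}

The following is BBHIY's Proposition~3, in closed form and with its lower
endpoint corrected.

\begin{proposition}[Sharp Bounds under Randomization]\label{prop:main}
Suppose that $0<P_0,P_1<1$. Under Assumption~\ref{a:rand}, the identified set for
$\delta$ is $[-\Delta,\Delta]$, where
\[
\Delta=2-\frac{|P_0+P_1-1|}{\max\{P_0,\;P_1,\;1-P_0,\;1-P_1\}}.
\]
\end{proposition}

We prove this result in Appendix~\ref{app:main}. The interval always contains
$[-1,1]$, and it improves on the logical range $[-2,2]$ exactly when
$P_0+P_1\neq1$. Its symmetry reflects the fact that the data cannot distinguish
$M^*$ from $1-M^*$.

To compare with the original statement, let $A=(1-P_0)/P_1$ and $B=(1-P_1)/P_0$.
BBHIY's bounds are
\begin{equation}\label{eq:printed}
\begin{aligned}
\delta_U&=1+\min\{\max(A,B),\ \max(1/A,1/B)\},\\
\delta_L&=-1-\max\{\min(A,B),\ \min(1/A,1/B)\}.
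\end{aligned}
\end{equation}
Appendix~\ref{app:compare} verifies that $\delta_U=\Delta$ and that
$\delta_L\leq-2$, with strict inequality unless $P_0+P_1=1$. Hence
Proposition~\ref{prop:main} implies $\delta\in[\delta_L,\delta_U]$, but the
printed $\delta_L$ is generally unattainable. This appears to be a misprint, since
interchanging $\max$ and $\min$ throughout $\delta_L$ gives the sharp value
$-\Delta$. The condition $0<P_0,P_1<1$ is needed for \eqref{eq:printed} to be
defined, and Appendix~\ref{app:compare} also settles the remaining cases.

\subsection{Bounds under Additional Assumptions}

BBHIY obtain tighter bounds by linking the reported moderator to the true one.

\begin{assumption}[Monotonicity]\label{a:mono}
$M(t)\geq M^*$ for $t=0,1$.
\end{assumption}

Let $Q_t=\P(M=1\mid T=t)$ and $R_t=\P(Y=1,M=1\mid T=t)$. In BBHIY's notation,
these are $Q_{t1}$ and $P_{t11}Q_{t1}$, and $q$ is $Q_*$.
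Assumption~\ref{a:mono} forces $q\leq\min(Q_0,Q_1)$. Define
\begin{gather*}
K(q)=\frac{R_1-R_0}{q}-\frac{(P_1-R_1)-(P_0-R_0)}{1-q},\\
\ell_t=\max\{0,\,R_t-q\},\qquad u_t=\min\{R_t,\,Q_t-q\}.
\end{gather*}

\begin{proposition}[Sharp Bounds under Monotonicity]\label{prop:mono}
Fix the prevalence $q\in(0,1)$, with $q\leq\min(Q_0,Q_1)$. Under
Assumptions~\ref{a:rand} and~\ref{a:mono}, the identified set for $\delta$ is
\[
\left[K(q)+\frac{\ell_0-u_1}{q(1-q)},\quad K(q)+\frac{u_0-\ell_1}{q(1-q)}\right].
\]
\end{proposition}

This is BBHIY's Proposition~4, except that their lower bound prints the minimum
defining $u_1$ as a maximum. Like their statement, it holds $q$ fixed. When $q$ is
unknown, the identified set is the union of these intervals. The next assumption
determines $q$.

\begin{assumption}[Stability under Control]\label{a:stable}
$M(0)=M^*$.
\end{assumption}

\begin{proposition}[Sharp Bounds under Monotonicity and Stability]\label{prop:stable}
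Suppose that $0<Q_0<1$ and $Q_0\leq Q_1$. Under
Assumptions~\ref{a:rand}--\ref{a:stable}, we have $q=Q_0$, and the identified set
for $\delta$ is
\[
\left[K(Q_0)-\frac{\min\{R_1,\,Q_1-Q_0\}}{Q_0(1-Q_0)},\quad
      K(Q_0)-\frac{\max\{0,\,R_1-Q_0\}}{Q_0(1-Q_0)}\right].
\]
\end{proposition}

These endpoints agree with BBHIY's Proposition~5. The conditions on $Q_0$ and
$Q_1$ are implied by the assumptions together with $0<q<1$. Both propositions are
proved in Appendix~\ref{app:additional}.

\section{Numerical Example}
\label{sec:numerical}

In the hypothetical experiment of Section~\ref{sec:example}, $P_1=0.8$ and
$P_0=0.6$. Proposition~\ref{prop:main} gives $\Delta=2-0.4/0.8=1.5$, so the two
populations described there are indeed extremal. The printed formula
\eqref{eq:printed} would give $\delta_L=-3$.

Suppose further that $(Q_1,R_1)=(0.5,\,0.45)$ and $(Q_0,R_0)=(0.4,\,0.2)$. Under
monotonicity with $q=0.2$, Proposition~\ref{prop:mono} gives the interval
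$[-9/16,\,1]$, which leaves the sign of the interaction open. Under monotonicity
and stability, $q=0.4$, and Proposition~\ref{prop:stable} gives $[7/24,\,1/2]$.

\section{Concluding Remarks}

The sharp post-test bound under randomization follows from one inequality and one
construction. The inequality uses only \eqref{eq:basic} and the fact that
$0\leq\pi_{tm}\leq1$. It therefore remains valid for any outcome taking values in
$[0,1]$, with $P_t$ and $\pi_{tm}$ read as means, although it need not then be
sharp. BBHIY compute their post-test sensitivity analysis and their bounds for the
randomized placement design numerically. It would be useful to know whether
similar cancellations give closed forms for those bounds as well.

\clearpage
\begin{appendices}

\section{Proofs}

\subsection{Bounds under randomization alone}
\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
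Exchanging the two labels of the outcome, of the treatment, or of $M^*$ preserves
Assumption~\ref{a:rand} and $\Delta$, and it changes the sign of $\delta$. Using
the first two exchanges, we may assume that $P_1$ is the largest of
$P_0,P_1,1-P_0,1-P_1$. Then $P_0+P_1\geq1$ and
\[
\Delta=1+\frac{1-P_0}{P_1}.
\]

\emph{The bound.} Put $x=\pi_{10}$ and $y=\pi_{01}$. Since
$\pi_{11},\pi_{00}\leq1$, equation~\eqref{eq:basic} gives
\[
\delta\leq2-x-y,\qquad P_1\leq x+(1-x)q,\qquad q(1-y)\leq1-P_0.
\]
Multiplying the second inequality by $1-y$ and substituting the third eliminates
$q$:
\[
(1-y)P_1\ \leq\ x+(1-x)(1-P_0)\ =\ 1-P_0+xP_0\ \leq\ 1-P_0+xP_1.
\]
Hence $(\delta-1)P_1\leq(1-x-y)P_1\leq1-P_0$, that is, $\delta\leq\Delta$.
Exchanging the labels of $M^*$ gives $\delta\geq-\Delta$.

\emph{Sharpness.} Let $(Y^*(1),Y^*(0))$ equal $(1,0)$, $(1,1)$, and $(0,1)$ with
probabilities $1-P_0$, $P_0+P_1-1$, and $1-P_1$, so that $\P(Y^*(t)=1)=P_t$. Draw
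each $M(t)$ from the observed distribution of $M$ given $T=t$ and $Y=Y^*(t)$. Let
$M^*$ be $Y^*(1)$, flipped independently with probability $\varepsilon\in[0,1]$.
Finally, draw $T$ from its observed distribution, independently of everything
else. This population satisfies Assumption~\ref{a:rand} and generates the observed
distribution of $(Y,M,T)$.

At $\varepsilon=0$, we have $\tau(1)=(1-P_0)/P_1$ and $\tau(0)=-1$, so
$\delta=\Delta$. At $\varepsilon=1$, the groups are exchanged and
$\delta=-\Delta$. Throughout, $q$ stays in $[1-P_1,P_1]\subset(0,1)$, so $\delta$
is continuous in $\varepsilon$ and takes every value in $[-\Delta,\Delta]$.
\end{proof}

\subsection{The original formulas and the boundary cases}
\label{app:compare}

Exchanging the treatment labels sends $(A,B)$ to $(B,A)$, and exchanging the
outcome labels sends it to $(1/B,1/A)$. Neither affects \eqref{eq:printed}, so we
may again take $P_1$ to be the largest of the four probabilities. With
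$s=P_0+P_1-1\geq0$,
\[
0<B=1-\frac{s}{P_0}\ \leq\ A=1-\frac{s}{P_1}\ \leq\ 1.
\]
Thus $\delta_U=1+A=\Delta$. Likewise $\delta_L=-1-1/A\leq-2$, with equality only
if $s=0$.

If some $P_t$ is $0$ or $1$, we may relabel so that $P_1=1$. Then
$\delta=\pi_{00}-\pi_{01}\in[-1,1]$. If $P_0$ is also $0$ or $1$, then $\delta=0$.
Otherwise, the construction above with $M^*$ a flipped copy of $1-Y^*(0)$ attains
all of $[-1,1]$.

\subsection{Bounds under monotonicity and stability}
\label{app:additional}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
By Assumption~\ref{a:rand}, the data determine the distribution of
$(Y^*(t),M(t))$ for each $t$. By Assumption~\ref{a:mono}, $M^*=0$ whenever
$M(t)=0$. Given $q$, the distribution of $(Y^*(t),M(t),M^*)$ therefore depends on
one unknown, $w_t=\P(Y^*(t)=1,\,M(t)=1,\,M^*=0)$. The probabilities of the four
cells with $M(t)=1$ are
\[
\begin{array}{c|cc}
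 & M^*=1 & M^*=0\\ \hline
Y^*(t)=1 & R_t-w_t & w_t\\
Y^*(t)=0 & q-R_t+w_t & Q_t-q-w_t
\end{array}
\]
They are nonnegative exactly when $\ell_t\leq w_t\leq u_t$. This range is nonempty
because $R_t\leq Q_t$ and $q\leq Q_t$. Moreover, $\pi_{t1}=(R_t-w_t)/q$ and
$\pi_{t0}=(P_t-R_t+w_t)/(1-q)$, so
\[
\delta=K(q)+\frac{w_0-w_1}{q(1-q)}.
\]
It remains to see that every pair $(w_0,w_1)\in[\ell_0,u_0]\times[\ell_1,u_1]$
occurs. Draw $M^*$ with prevalence $q$. Given $M^*$, draw the two pairs
$(Y^*(t),M(t))$ independently from the conditional distributions specified by
$w_0$ and $w_1$. Draw $T$ from its observed distribution, independently of the
rest. This population satisfies both assumptions and generates the observed data.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Under Assumptions~\ref{a:rand} and~\ref{a:mono}, $\P(M(0)\neq M^*)=Q_0-q$.
Assumption~\ref{a:stable} is therefore equivalent, up to a null event, to $q=Q_0$.
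At this value $\ell_0=u_0=0$, and Proposition~\ref{prop:mono} gives the stated
interval.
\end{proof}

\end{appendices}

\end{document}
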